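# Nearly Tight Size Bounds for Neural Network Representations of Piecewise Affine Functions with Connected Pieces in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, for every $d\ge3$, some continuous piecewise affine (CPA) functions $\mathbb R^d\to\mathbb R$ with $p$ connected pieces require $p^{d+1-o(1)}$ non-zero parameters in any ReLU neural network of fixed depth. This matches the exponent of the known upper bound. The linear-size representation available for $d=2$ does not extend to any higher dimension, at any depth.

## 1 Introduction

The functions computed by ReLU neural networks are exactly the continuous piecewise affine (CPA) functions (Arora et al., 2018). A basic question is how large a network must be to represent a function with $p$ pieces. Zanotti (2025a) studied this question in $\mathbb R^2$, assuming only that the pieces have connected interiors, and showed that two hidden layers with $O(p)$ neurons and $O(p)$ non-zero parameters suffice.

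In $\mathbb R^d$, the available bound is $O(p^{d+1})$ (Koutschan et al., 2023). It makes no use of connectedness, since it depends only on the number of distinct affine components. In the plane, connectedness therefore lowers the exponent from three to one. The main result of this work is that, in every higher dimension, it does not lower the exponent at all.

**Theorem 1.1.** *There is a constant $c>0$ such that, for every $d\ge3$ and all sufficiently large $p$, some CPA function $f:\mathbb R^d\to\mathbb R$ with at most $p$ pieces has the following property. If a ReLU neural network of depth $L$ with $W$ non-zero parameters represents $f$, then*
$$L\cdot W\ \ge\ p^{\,d+1-c/\sqrt{\log_2p}}.$$
*Moreover, different pieces of $f$ have different affine components.*

For two hidden layers, the worst-case number of parameters thus jumps from $O(p)$ in $\mathbb R^2$ to $p^{4-o(1)}$ in $\mathbb R^3$. Even at unrestricted depth, $p^{4/3-o(1)}$ neurons can be necessary in $\mathbb R^3$.

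To prove Theorem 1.1, I introduce a gluing construction. For $d\ge3$, it makes a function with jumps along a grid of hyperplanes continuous, while adding only a bounded number of pieces per hyperplane. The same construction shows that the difference between two and three dimensions also appears in approximation.

**Theorem 1.2.** *For $d\ge3$, every $1$-Lipschitz function $F:[0,1]^d\to\mathbb R$ is within distance $O(1/p)$ in $L^1([0,1]^d)$ of a CPA function on $\mathbb R^d$ with at most $p$ pieces. For $d=2$, the worst-case distance is $\Omega(1/\sqrt p)$.*

### 1.1 Related Work

Upper bounds on network size are usually stated in terms of convex pieces or affine components. Chen et al. (2022) represent functions with $p$ convex pieces by $O(p^2)$ neurons at depth $O(\log p)$. Koutschan et al. (2023) write every CPA function as a linear combination of maxima of at most $d+1$ of its affine components. Recently, Brunck et al. (2026) and Zimmermann (2026) showed that two hidden layers suffice for such maxima in every dimension.

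For connected pieces in higher dimensions, Zanotti (2025a, Section 6.3) points to subdivisions with $\Theta(p^{\lfloor(d+1)/2\rfloor})$ vertices. These suggest a limit on what the planar method could achieve, but they give no lower bound for networks. The superlinear lower bounds of Safran (2026) concern the maximum function in growing dimension.

The closest result is due to Zanotti (2025b), who constructs functions with $n$ affine components and $n^{d+1-o(1)}$ pieces. The construction repeats the long monotone paths of Balogh et al. (2004) along additional coordinates, and I adopt this idea. Those functions owe their complexity to their many pieces, so they give no superlinear bound in $p$. The new step is to connect all regions of each affine component while retaining $n^{d+1-o(1)}$ independent binary choices. It is guided by the classical observation that crossing bars make arbitrarily many regions of $\mathbb R^3$ mutually adjacent.

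The passage from binary choices to network size is a standard counting argument (Warren, 1968; Bartlett et al., 2019). Yarotsky (2017) uses it in a similar way for approximation.

## 2 Definitions

I write $[n]:=\{1,\dots,n\}$ and $\mathbf 1:=(1,\dots,1)$, and $e_i$ denotes the $i$-th unit vector. Two lattice points are *adjacent* if they differ by some $\pm e_i$. Connectedness of a set of lattice points refers to this adjacency. Lipschitz constants refer to the maximum norm, and implied constants may depend on $d$.

### 2.1 Continuous Piecewise Affine Functions

A continuous function $f:\mathbb R^d\to\mathbb R$ is *CPA* if, at every point, it agrees with a member of a fixed finite set of affine functions. For an affine function $\lambda$, let
$$A(\lambda):=\operatorname{int}\{x: f(x)=\lambda(x)\}.$$
If $A(\lambda)\neq\emptyset$, then $\lambda$ is an *affine component* of $f$. The *pieces* of $f$ are the closures of the connected components of the sets $A(\lambda)$. They form a smallest cover of $\mathbb R^d$ by closures of open connected sets on which $f$ is affine (Zanotti, 2025b, Lemma 3.2). In particular, regions that touch only in codimension two or more are not thereby joined.

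The class of functions with at most $p$ pieces is denoted by $\mathrm{CPA}^d_p$. It is closed under invertible affine changes of variables, multiplication by constants, and addition of affine functions.

### 2.2 Neural Networks

A neural network of *depth* $L$ consists of affine maps $T^{(1)},\dots,T^{(L)}$ and represents
$$T^{(L)}\circ\rho\circ T^{(L-1)}\circ\dots\circ\rho\circ T^{(1)},$$
where $\rho(x)=\max(0,x)$ acts coordinatewise. Its *parameters* are the real weights and biases of these maps. Its *neurons* are the output coordinates of $T^{(1)},\dots,T^{(L-1)}$.

## 3 Gluing of Univariate CPA Functions

Let $k:=d-1\ge2$, and write points of $\mathbb R^d$ as $(t,y)\in\mathbb R\times\mathbb R^k$. I refer to $t$ as time.

An *array of size $N$* is a family $(\gamma_q)_{q\in[N]^k}$ of CPA functions $[0,1]\to(1,2)$. Let $Q_q:=\prod_i\big(\frac{q_i-1}N,\frac{q_i}N\big)$ and $\Omega:=(0,1)\times\bigcup_qQ_q$. The array defines a function
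$$\Gamma:\Omega\to\mathbb R,\qquad \Gamma(t,y):=\gamma_q(t)\quad\text{for }y\in Q_q.$$

A *state* of a univariate affine function $\ell$ is a pair $(t,q)$ such that $0<t<1$ and $\gamma_q=\ell$ near $t$. Two states $(t,q)$ and $(t',q')$ of $\ell$ are *linked* if

- $q=q'$ and $\gamma_q=\ell$ between $t$ and $t'$, or
- $t=t'$ and $q,q'$ are adjacent.

The classes of the equivalence relation generated by links are called *sheets*. They play the role of pieces for the discontinuous function $\Gamma$.

**Lemma 3.1.** *Let $d\ge3$. Consider an array of size $N$ with $S$ sheets, and let $Y\subset\Omega$ be compact. Then there is a CPA function $f:\mathbb R^d\to[0,3]$ with at most $S+16dN$ pieces such that $f=\Gamma$ on $Y$. If different sheets belong to different affine functions, then different pieces of $f$ have different affine components.*

### 3.1 Proof of Lemma 3.1

Replacing the jumps of $\Gamma$ by steep walls requires only $O(N)$ new affine functions. However, each wall may then be visible in a great many separate patches. To join them, I lower the function to zero in thin shafts parallel to the time axis. A wall facing a shaft remains visible as time increases, so every patch becomes attached to a long strip. After time $1$, a single bar joins all strips of the same wall.

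#### 3.1.1 The construction

Let $M\ge3$ be an integer. For $q\in[N]^k$, consider the lattice cube $M(q-\mathbf 1)+[M]^k$. Remove its *lower corner* $M(q-\mathbf 1)+\mathbf 1$ and its *upper corner* $Mq$, and call the remaining set $C_q$. The points of $\bigcup_qC_q$ are *occupied*. The removed corners will become the shafts.

The next lemma is where $d\ge3$ is needed.

**Lemma 3.2.** *Each $C_q$ is connected. If $q$ and $q'$ are adjacent, then some point of $C_q$ is adjacent to a point of $C_{q'}$.*

*Proof.* We use local coordinates in $[M]^k$. From any point of $C_q$, move the first coordinate step by step to $2$, and then do the same with the others. This path meets neither corner.

For $q'=q+e_i$, take the point of each cube whose $i$-th local coordinate is $M$ and $1$, respectively, and whose other local coordinates are $2$. These points are adjacent, and they are not corners because $k\ge2$. ∎

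Choose $K\ge7$ larger than all absolute slopes in the array, and so large that no $\gamma_q$ has a breakpoint in $(0,3/K]\cup[1-3/K,1)$. For $c\in C_q$, define
$$G_c(t):=\begin{cases}0,&t\le0,\\ \min\big(\gamma_q(t),\,Kt,\,1+K(1-t)\big),&0\le t\le1,\\ 1,&t\ge1.\end{cases}$$
This function is continuous, smaller than $2$, and positive for $t>0$. It equals $\gamma_q$ on a neighbourhood of $I:=[3/K,1-3/K]$. For unoccupied $c\in\mathbb Z^k$, set $G_c:=0$.

For $c\in\mathbb Z^k$ and $e\in\{\pm e_1,\dots,\pm e_k\}$, the affine function
$$h_{c,e}(y):=9-10\langle y-c,e\rangle$$
is called a *wall* of direction $e$. Two walls of the same direction differ by an integer multiple of $10$. The *cell* at $c$ is the function
$$B_c(t,y):=\min\big(G_c(t),\ \min_e h_{c,e}(y)\big)=\min\big(G_c(t),\ 9-10\|y-c\|_\infty\big).$$

Let
$$H:=\{M(a-1),\ M(a-1)+1,\ Ma-1: a\in[N]\}\cup\{MN\}.$$
The functions $G_c$ and $G_{c+e_i}$ can differ only if $c_i\in H$. Number the pairs $(i,j)\in[k]\times H$ by $b=1,2,\dots$, and set $t_b:=1+10b/K$. The *bar* of the $b$-th pair $(i,j)$ is
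$$R_b(t,y):=\min\Big(3-K(t-t_b),\ 3+K(t-t_b),\ 4-10(y_i-j-\tfrac12),\ 4+10(y_i-j-\tfrac12)\Big).$$
Its first two arguments are called *ramps*. The last two are the walls $h_{c,e_i}$ and $h_{c+e_i,-e_i}$, for any $c$ with $c_i=j$. There are at most $k(3N+1)$ bars, and no two have an argument in common.

The following facts will be used throughout.

- We have $B_c\le-1$ unless $\|y-c\|_\infty<1$.
- We have $R_b\le-1$ unless $j<y_i<j+1$.
- We have $R_b<0$ outside the *window* $|t-t_b|\le3/K$. The windows are disjoint and lie in $t\ge1+7/K$, where all $G_c$ are constant.

Cells and bars are called *blocks*. The *entries* of $B_c$ are $G_c$ and its $2k$ walls, and the entries of a bar are its four arguments. Define $f$ as the maximum of all blocks.

The cell at a lattice point nearest to $y$ is non-negative, so $0\le f\le3$. Locally, only finitely many blocks exceed $-1$. Thus $f$ is continuous.

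If $t\in I$ and $y$ lies in the real box $M(q-\mathbf 1)+[2,M-1]^k$, then all lattice points at distance less than $1$ from $y$ belong to $C_q$. Hence $f(t,y)=\gamma_q(t)$. Choosing $M$ and $K$ large enough, we obtain
$$f\big(t,MNy+\tfrac12\mathbf 1\big)=\Gamma(t,y)\qquad\text{for all }(t,y)\in Y.$$
This change of variables does not affect the number of pieces, so it remains to count the pieces of $f$.

#### 3.1.2 Moving inside a piece

We say that a block $B$ *certifies* an affine function $\lambda$ at $x$ if $\lambda(x)\ge0$ and the following two conditions hold.

(a) One entry of $B$ coincides with $\lambda$ near $x$, and its other entries exceed $\lambda$ at $x$.

(b) Every other block has an entry that coincides with $\lambda$ near $x$ or is smaller than $\lambda$ at $x$.

In this case $f=\lambda$ near $x$, that is, $x\in A(\lambda)$.

Consider the countable set consisting of all walls, all ramps, and all affine components of the $G_c$. Call a point *generic* if distinct members of this set take distinct values there. Generic points are dense, and their times are not breakpoints of any $G_c$. At a generic point, a block attaining the maximum certifies the member of this set that attains the value of $f$.

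Every component of every $A(\lambda)$ is open and hence contains a generic point. It therefore suffices to connect generic points to one another.

**Lemma 3.3.** *Suppose that $B$ certifies $\lambda$ at $x=(t,y)$, and that $\lambda$ does not depend on $y_l$. Define $z$ as follows.*

- *If $B=B_c$, let $z:=c_l$.*
- *If $B$ is the bar of a pair $(l,j)$, let $z:=j+\frac12$.*
- *If $B$ is any other bar, let $z$ be an integer nearest to $y_l$.*

*Then $B$ continues to certify $\lambda$ while $y_l$ moves linearly to $z$.*

*Proof.* Let $\eta:=\lambda(x)\in[0,3]$. Only walls of direction $e=\pm e_l$ change during the motion.

For each such $e$, let $w$ be the wall of direction $e$ among the entries of $B$. If there is none, let $w$ be the wall of direction $e$ that takes the value $9$ at $y_l=z$. Initially $w>\eta$, either by (a) or because $w\ge4$. At the end $w\in\{4,9\}$. Thus $w>\eta$ throughout, and (a) is preserved.

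If a wall $h$ of direction $e$ is initially smaller than $\eta$, then $h\le w-10$. It is therefore at most $-1$ at the end, and smaller than $\eta$ throughout. Hence (b) is preserved. ∎

#### 3.1.3 Counting the pieces

Let $x=(t,y)$ be a point at which a block $B$ certifies $\lambda$.

**Case 1: $B$ is the bar $R_b$ of a pair $(i,j)$.** Define the convex set
$$Z_\lambda:=\begin{cases}\{y_i=j+\frac12,\ 2<\lambda<3\},&\lambda\text{ a ramp},\\ \{t=t_b,\ 2<\lambda<3\},&\lambda\text{ a wall}.\end{cases}$$
Since all $G_c$ are smaller than $2$, the bar certifies $\lambda$ on $Z_\lambda$. We connect $x$ to $Z_\lambda$ within $A(\lambda)$. The path stays in the window of $R_b$, where the other bars are negative and the cells do not depend on $t$. Note that $\lambda(x)<3$ by (a).

If $\lambda$ is a ramp, move $y_i$ to $j+\frac12$ by Lemma 3.3. Then move $t$ towards $t_b$ until $2<\lambda<3$. This increases $\lambda$ and leaves the entries of all cells unchanged.

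If $\lambda$ is a wall, move $t$ to $t_b$. Then change $y_i$ so as to increase $\lambda$ until $2<\lambda<3$. No entry grows faster than $\lambda$, so (b) is preserved. The other entries of $R_b$ equal $3$, $3$ and $8-\lambda$, so (a) is preserved too.

**Case 2: $B=B_c$ and $\lambda=h_{c,e}$.** Let $\eta:=\lambda(x)$. By Lemma 3.3, we may assume that $y=c+re$. Since $0\le\eta=9-10r<2$, we have $0.7<r\le0.9$. All walls of $B_{c+e}$ are at least $6$ at this point. Conditions (a) and (b) therefore give
$$0\le G_{c+e}(t)<\eta<G_c(t).\tag{1}$$
Consequently, $t>0$ and $c\in C_q$ for some $q$. Since $G_c\ne G_{c+e}$, the wall $\lambda$ is an entry of a bar $R_b$.

We first reduce to the situation where $c+e$ is unoccupied. If it is occupied, then (1) implies $t<1$ and $c+e\in C_{q+e}$.

For $e=e_i$, decrease the coordinates of $c$ other than the $i$-th, one step at a time, to their smallest values in the cube of $q$. This lattice path stays in $C_q$: its $i$-th coordinate excludes the lower corner, and decreasing steps cannot lead to the upper corner. It ends at a point $c^*$ such that $c^*+e$ is the lower corner of the cube of $q+e$. For $e=-e_i$, increase these coordinates instead, so that $c^*+e$ is an upper corner.

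Keep $t$ fixed and move $y$ along this path translated by $re$. All bars are negative. The only cells that can exceed $-1$ are those at vertices $c'$ of the path and those at their translates $c'+e$. The former have the entry $\lambda$ and satisfy $G_{c'}(t)=G_c(t)>\eta$. The latter satisfy $G_{c'+e}(t)\le G_{c+e}(t)<\eta$. For a nearest vertex of the path, all walls other than $\lambda$ are at least $4$, so its cell certifies $\lambda$. Thus the motion stays in $A(\lambda)$.

We may now assume that $G_{c+e}=0$. On the segment from $c$ to $c+e$, every block other than $B_c$, $B_{c+e}$ and $R_b$ is at most $-1$. Hence $B_c$ certifies $\lambda$ on the whole strip
$$\{(t',c+r'e):\ t'>0,\ 0<9-10r'<G_c(t')\}.$$
This strip contains our point, and it is connected because $G_c$ is continuous and positive for $t'>0$. At its points with $t'=t_b$, the bar $R_b$ also certifies $\lambda$. By Case 1, $x$ is connected to $Z_\lambda$.

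**Case 3: $B=B_c$ and $G_c=\lambda$ near $t$.** By Lemma 3.3, we may assume that $y=c$. Two kinds of motion stay in $A(\lambda)$.

- We may change $t$ as long as $G_c=\lambda$ near $t$, since all other blocks are at most $-1$ at $y=c$.
- If $t<1+7/K$, we may move straight to an adjacent lattice point $c'$ with $G_{c'}=\lambda$ near $t$. On this segment, the cell at a nearest endpoint certifies $\lambda$.

If $\lambda=0$, then $c$ is unoccupied or $t<0$. We can move to time $-1$, where all lattice points are connected to each other.

Next, let $\lambda$ be one of $Kt$, $1+K(1-t)$ and $1$. Then $c$ is occupied. By the choice of $K$, for every occupied $c'$ the times near which $G_{c'}=\lambda$ form a non-empty interval. It has the form $(0,\alpha)$, $(\alpha,1)$ or $(1,\infty)$, respectively. These finitely many intervals share a time smaller than $1+7/K$. The occupied points form a connected set by Lemma 3.2, so $A(\lambda)$ is connected.

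Otherwise, $c\in C_q$ and $(t,q)$ is a state of $\lambda$. Let $\pi(t)$ be the point of $I$ nearest to $t$. By the choice of $K$, we have $G_c=\lambda$ near every time between $t$ and $\pi(t)$, so we can move to $\pi(t)$. Since all breakpoints of the array lie in the interior of $I$, applying $\pi$ to a chain of linked states gives another such chain. For times in $I$, every link is realised by the two motions above, by Lemma 3.2. Thus each sheet accounts for at most one piece.

The three cases show that $f$ agrees with one of finitely many affine functions at every generic point, and hence everywhere. So $f$ is CPA. Cases 1 and 2 together give at most four pieces per bar, and Case 3 gives at most $S+4$ pieces. The total is at most
$$S+4+4k(3N+1)\le S+16dN.$$
Finally, the entries of the bars, the four functions $0$, $1$, $Kt$, $1+K(1-t)$, and the affine components of the array are pairwise distinct. This proves the last assertion of Lemma 3.1. ∎

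## 4 A Large Family of CPA Functions with Few Pieces

The starting point is the following result, stated as in Zanotti (2025b, Corollary 3.5).

**Theorem 4.1** (Balogh et al., 2004). *There are $\beta,c_0>0$ such that, for every $n\ge2$, some CPA function $g:\mathbb R\to\mathbb R$ has at most $n$ affine components and at least $\beta n^{2-c_0/\sqrt{\log_2n}}$ pieces.*

A small perturbation turns these pieces into independent choices.

**Lemma 4.2.** *Let $g:\mathbb R\to\mathbb R$ be CPA with at most $n$ affine components and $P$ pieces. Then there are CPA functions $g_0,g_1$ on $[0,1]$ and times*
$$0<\tau_1<\sigma_1<\dots<\tau_J<\sigma_J<1,\qquad J\ge(P-1)/4,$$
*with the following properties.*

1. *The affine components of $g_0$ and $g_1$ belong to a set $\Lambda$ of at most $2n$ affine functions, each mapping $[0,1]$ into $(1,2)$.*
2. *For every $j$, we have $g_1(\tau_j)>g_0(\tau_j)$, and $g_1=g_0$ near $\sigma_j$.*
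3. *For every $j$, the function $g_1$ is affine near $\tau_j$ and near $\sigma_j$, with different slopes.*

*Proof.* In the interior of each piece of $g$, mark a point at which the affine components take pairwise distinct values.

Select each component independently with probability $1/2$. Consecutive pieces have different slopes, and hence different components. With probability $1/4$, the left component is selected and the right one is not. Fix a selection with $J\ge(P-1)/4$ such pairs of pieces. These pairs are disjoint. Denote their marked points by $\tau_j<\sigma_j$.

By the max-min representation (Ovchinnikov, 2002), $g$ is a maximum of minima of its affine components. Let $g_0:=g$, and obtain $g_1$ by adding $\delta>0$ to every selected component in this expression. For small $\delta$, the order of the components near each marked point is unchanged. Thus $g_1=g_0+\delta$ near $\tau_j$ and $g_1=g_0$ near $\sigma_j$.

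Increasing affine rescalings of the argument and of the values complete the proof. ∎

**Theorem 4.3.** *Let $d\ge3$ and $n\ge2$, and let $J$ be as in Lemma 4.2. There are a finite set $X\subset\mathbb R^d$ with $|X|\ge Jn^{d-1}/2$ and a function $\theta:X\to\mathbb R$ such that every $X'\subseteq X$ has the form*
$$X'=\{x\in X: f(x)>\theta(x)\}\tag{2}$$
*for some $f\in\mathrm{CPA}^d_{49dn}$ whose pieces have pairwise different affine components.*

*Proof.* Let $N:=3n$. Define two subsets of $[N]^k$ by
$$D_0:=\{q_2=1\}\cup\{1<q_2<N,\ q_1\equiv1\bmod3\},$$
$$D_1:=\{q_2=N\}\cup\{1<q_2<N,\ q_1\equiv0\bmod3\}.$$
They are shaped like interlocking combs, and each is connected. Call the remaining indices *free*. Every free index is adjacent to both combs.

Let $T$ be the set of free indices for which $q_1\ge5$ and $q_2,\dots,q_k$ are even. Then $|T|\ge(n-1)n^{k-1}\ge n^k/2$. With $z_q$ denoting the centre of $Q_q$, set
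$$X:=\{(\tau_j,z_q):j\in[J],\ q\in T\},\qquad\theta(\tau_j,z_q):=g_0(\tau_j).$$

Given $X'\subseteq X$, we define an array as follows, where $\sigma_0:=0$.

- For $q\in D_i$, let $\gamma_q:=g_i$.
- There are at least $3n-2\ge2n$ free indices with $q_1=2$. Assign a different one to each $\ell\in\Lambda$, call it the *wire* of $\ell$, and set $\gamma_q:=\ell$ there.
- For $q\in T$, let $\gamma_q:=g_1$ on each interval $[\sigma_{j-1},\sigma_j]$ with $(\tau_j,z_q)\in X'$, and $\gamma_q:=g_0$ elsewhere. This is continuous by Lemma 4.2.
- For all other indices, let $\gamma_q:=g_0$.

We claim that every $\ell\in\Lambda$ has exactly one sheet. All states on its wire are linked. Let $(t,q)$ be any other state of $\ell$. After changing $t$ slightly, there is an $i\in\{0,1\}$ such that $\gamma_q=g_i=\ell$ near $t$, and $q$ lies in or is adjacent to $D_i$. Then $(t,q')$ is a state of $\ell$ for every $q'\in D_i$. Since $D_i$ is connected and adjacent to the wire of $\ell$, the claim follows.

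Lemma 3.1 with $Y=X$ now gives a function $f$ satisfying (2). It has at most $2n+48dn\le49dn$ pieces, and their affine components are pairwise different. ∎

## 5 Lower Bound for Neural Network Representations

It remains to show that small networks cannot realise all the subsets in (2). I use Warren's bound in the form stated by Bartlett et al. (2019). For $r$ real polynomials of degree at most $D$ in $w\le r$ variables, the set of polynomials that are positive at a point takes at most $2(2\mathrm{e}rD/w)^w$ different values.

**Lemma 5.1.** *Let $X\subset\mathbb R^d$ have $m>\max(88,d)$ elements, and let $\theta:X\to\mathbb R$. Then there is an $X'\subseteq X$ such that every network representing a function $f$ with (2) satisfies $LW>m/(5\log_2m)$.*

*Proof.* Let $V:=m/(5\log_2m)$, and fix $L,W\ge1$ with $LW\le V$. Consider networks of depth $L$ with at most $W$ non-zero parameters.

A neuron whose incoming weights and bias vanish can be inserted or deleted freely. We may therefore assume that every hidden layer has width $W$. There are then at most $LW(W+d+1)\le2m^2$ parameter positions. The positions allowed to be non-zero can be chosen in at most $(2m^2)^W$ ways.

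Fix such a choice and proceed layer by layer. Suppose it is known which neurons of the earlier layers are active at which points of $X$. Then the pre-activations of the next layer on $X$ are at most $Wm$ polynomials of degree at most $L$ in $W$ variables. In the last layer, we use the polynomials $f(x)-\theta(x)$ instead. By Warren's bound with $r=Wm$, repeating polynomials if necessary, each layer multiplies the number of possibilities by at most
$$2(2\mathrm{e}mL)^W\le(11m^2)^W.$$

Thus each pair $(L,W)$ yields at most $(22m^4)^V$ subsets. There are at most $V^2\le4^V$ pairs, so the total is at most $(88m^4)^V<m^{5V}=2^m$. ∎

*Proof of Theorem 1.1.* Let $n:=\lfloor p/(49d)\rfloor$. Theorem 4.1, Lemma 4.2 and Theorem 4.3 give a set $X$ of size
$$m=\Omega\big(p^{d+1}\,2^{-c_0\sqrt{\log_2p}}\big).$$
Choose $X'$ by Lemma 5.1, and a corresponding $f\in\mathrm{CPA}^d_p$ by Theorem 4.3. For sufficiently large $p$, every network representing $f$ satisfies
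$$LW>\frac m{5\log_2m}\ge p^{d+1}\,2^{-(c_0+1)\sqrt{\log_2p}}.$$
This is the assertion with $c:=c_0+1$. ∎

**Corollary 5.2.** *At depth $p^{o(1)}$, the function in Theorem 1.1 requires $p^{d+1-o(1)}$ non-zero parameters and $p^{(d+1)/2-o(1)}$ neurons. At arbitrary depth, it requires $p^{(d+1)/2-o(1)}$ non-zero parameters and $p^{(d+1)/3-o(1)}$ neurons.*

*Proof.* A network with $U$ neurons satisfies $W\le(U+d+1)^2$ and $L\le U+1$. If it represents a non-constant function, then every layer has a non-zero weight, so $L\le W$. Substitute these inequalities into Theorem 1.1. ∎

## 6 Approximation by CPA Functions

The two assertions of Theorem 1.2 are proved separately.

### 6.1 Three or more dimensions

After subtracting a constant, we have $|F|\le1$. Extend $F$ to $t\in[-1,2]$ by $(1+t)F(0,y)$ for $t<0$ and by $(2-t)F(1,y)$ for $t>1$. Replacing $F$ by $F(3t-1,y)/3$, which affects the error only by a constant factor, we may assume that $F$ is $1$-Lipschitz in each variable and vanishes for $t\in\{0,1\}$. It suffices to approximate $\Phi:=F+2t$.

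Let $N$ be a positive multiple of $5$. For $0\le r\le N$ and $q\in[N]^k$, set
$$u(r,q):=\tfrac N5\,\Phi(r/N,q/N),\qquad a(r,q):=\lfloor u(r,q)\rfloor.$$
As $r$ increases, $u$ grows from $0$ to $2N/5$ in steps between $1/5$ and $3/5$. Between adjacent $q$, it changes by at most $1/5$.

We claim that every level set $\{(r,q)\in[N]\times[N]^k:a(r,q)=j\}$ is connected. For $j=2N/5$, it equals $\{N\}\times[N]^k$. For $0\le j<2N/5$, its fibre over each $q$ is an interval. The first $r$ with $u(r,q)\ge j+1/5$ satisfies $u(r,q)<j+4/5$. This $r$ lies in the fibre over $q$ and in the fibres over all neighbours of $q$, which proves the claim.

For $\nu\in[2N-1]$, let $\ell_\nu(t):=(-1)^\nu\,8N^2\big(t-\frac{\nu}{2N}\big)$. Consider values $v_1,\dots,v_{2N}\in[0,N]$ with $(-1)^\nu(v_{\nu+1}-v_\nu)\ge0$. They define a CPA function on $[0,1]$ that takes these constant values in order, passing from $v_\nu$ to $v_{\nu+1}$ along $\ell_\nu$. This passage occurs within distance $1/(8N)$ of $\nu/(2N)$. Hence the function equals $v_\nu$ on the middle half of $[\frac{\nu-1}{2N},\frac\nu{2N}]$.

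For each $q$, define a *low*, a *high* and an *oscillating* function by choosing $(v_{2r-1},v_{2r})$ to be
$$(a,a),\qquad(a+2,a+2),\qquad(a+2,a),$$
respectively, where $a=a(r,q)$ and $r\in[N]$.

We form an array of size $3N$ from the lattice cubes of Section 3.1.1 with $M=3$. In the cube of $q$, the two removed corners receive the low and the high function, and all points of $C_q$ receive the oscillating function. Finally, we map all values into $(1,2)$ by $v\mapsto1+(v+1)/(2N)$. This does not affect the sheets, which we now count using Lemma 3.2.

Let $\nu\in\{2r-1,2r\}$ with $\nu<2N$. The oscillating function of $q$ follows $\ell_\nu$ through all values between $a(r,q)$ and $a(r,q)+2$. It also follows $\ell_\nu$ wherever the low or the high function of $q$ does. For adjacent $q$, these ranges overlap in an interval of length at least $1$. Hence $\ell_\nu$ has one sheet.

The stretch on which the low function of $q$ has value $j$ is linked to all steps $v_{2r}=j$ of the oscillating function of $q$. Such steps with the same $r$ are also linked for adjacent $q$. Since the level sets of $a$ are connected, all these stretches and steps lie in one sheet. The same argument applies to the high functions and the steps $v_{2r-1}$.

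There are therefore at most $2N-1+2(2N/5+1)\le3N$ sheets. Moreover, $|10(\Gamma-1)-\Phi|=O(1/N)$ on $\Omega$. Apply Lemma 3.1 with a set $Y$ of measure at least $1-1/N$. The resulting $f$ has at most $49dN$ pieces. Since it takes values in $[0,3]$, we get $\|10(f-1)-\Phi\|_{L^1}=O(1/N)$. Choosing $N$ proportional to $p$ proves the first assertion. ∎

### 6.2 Two dimensions

Divide $[0,1]^2$ into $N^2$ equal squares, where $N:=\lceil2\sqrt p\rceil$. On the square with centre $z$, set $F(x):=\frac N2\|x-z\|_2^2$. This defines a $1$-Lipschitz function.

By Zanotti (2025a, Lemma 4.1), every $f\in\mathrm{CPA}^2_p$ has a subdivision with at most $3p$ edges in which all vertices have degree at least three. There are thus at most $2p$ vertices, and at least half of the squares have no vertex in their interior.

In such a square, the edges are non-crossing chords. They cut it into convex polygons whose corners lie on its boundary. Any such polygon $P$ that meets the concentric square of half the side length contains points $x$ and $x+v$ with $\|v\|_2\ge1/(4N)$. These polygons have total area at least $1/8$.

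The set $P':=\frac12(P+x+v/2)$ has area $|P|/4$, and $P'$ and $P'\pm v/4$ are contained in $P$. Since $f$ is affine on $P$, the error $E:=F-f$ satisfies
$$E(w+v/4)-2E(w)+E(w-v/4)=\frac{N\|v\|_2^2}{16}\ge\frac1{256N}\qquad\text{for all }w\in P'.$$
Integrating over $P'$ gives $\int_P|E|\ge|P|/(4096N)$. Summing over the polygons yields $\|F-f\|_{L^1}\ge2^{-15}/N=\Omega(1/\sqrt p)$. ∎

## 7 Discussion

### 7.1 Comparison to the Upper Bound

By Koutschan et al. (2023, Theorem 2.4), every $f\in\mathrm{CPA}^d_p$ is a linear combination of maxima of at most $d+1$ of its affine components. There are $O(p^{d+1})$ such maxima. By Brunck et al. (2026, Theorem 1), each is represented by a network with two hidden layers whose size depends only on $d$.

Together with Theorem 1.1, this determines the exponent. For all fixed $d\ge3$ and $L\ge3$, the worst-case number of non-zero parameters needed for $\mathrm{CPA}^d_p$ at depth at most $L$ is $p^{d+1-o(1)}$. This remains true when the number of pieces is required to equal the number of affine components.

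The same conclusion holds for max-representations. In the plane, $9p$ nested maxima of three affine functions suffice (Zanotti, 2025a). For $d\ge3$, a sum of max-min expressions of bounded size can require $p^{d+1-o(1)}$ summands, since each summand costs $O(1)$ parameters at bounded depth.

### 7.2 Comparison with Convex Pieces

In the plane, $p$ connected pieces can be refined into $O(p)$ convex ones (Zanotti, 2025a, Section 6.2). In $\mathbb R^3$, Chazelle (1984) showed that a single polyhedron may need quadratically many convex parts. For CPA functions, $O(p^{d+1})$ convex pieces always suffice (Zanotti, 2025b, Theorem 2.2). The construction above shows that this exponent is optimal for connected pieces too.

**Corollary 7.1.** *For $d\ge3$, there is an $f\in\mathrm{CPA}^d_p$ such that every cover of $\mathbb R^d$ by convex sets on which $f$ is affine has at least $p^{d+1-o(1)}$ members.*

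*Proof.* Take the array from the proof of Theorem 4.3 with $X'=X$, and consider the segment between two distinct points of $X$. It lies in $\Omega$ apart from finitely many points. It avoids the wires, so it meets only the functions $g_0$ and $g_1$ of the array.

Suppose first that the endpoints have times $\tau_j<\tau_{j'}$. Along the segment, $\Gamma$ equals $g_1(t)$ both near $\tau_j$ and near $\sigma_j$, where the slopes differ.

Suppose next that both endpoints have time $\tau_j$. Then $\Gamma=g_1(\tau_j)$ at both ends. In between, the segment meets $D_0$ if the first indices of the endpoints differ. Otherwise it meets a free index for which one of $q_2,\dots,q_k$ is odd. In either case, $\Gamma$ takes the smaller value $g_0(\tau_j)$.

Thus, on each of these finitely many segments, three points of $\Omega$ witness that $\Gamma$ is not affine. Include all these points in $Y$ when applying Lemma 3.1. Then no convex set on which $f$ is affine contains two points of $X$. ∎

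### 7.3 The Number of Neurons

Zanotti (2025a, Section 6.3) identifies $O(p^{\lfloor(d+1)/2\rfloor})$ as the best width that an extension of the planar method could plausibly reach. For even $d\ge4$, Corollary 5.2 shows that no method reaches this width at fixed depth. For every $d\ge3$, fixed-depth networks with $O(1)$ parameters per neuron, as in the planar construction, need $p^{d+1-o(1)}$ neurons. For $d\ge4$, the corollary also shows that convexity cannot be weakened to connectedness in the theorem of Chen et al. (2022).

For dense networks of fixed depth, the results here leave the number of neurons between $p^{(d+1)/2-o(1)}$ and $O(p^{d+1})$. The hard function in Theorem 1.1 is selected by counting, and I do not identify a particular hard member of the family.
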